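\documentclass{amsart}
\usepackage{amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\tr}{tr}
\renewcommand{\Re}{\operatorname{Re}}

\begin{document}
\title[The cost of finite controller order]{The cost of finite controller order in time-delay feedback systems: a golden ratio law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The controller that minimizes a quadratic criterion for a plant with time delay is in general not of finite order. We determine how much is lost by the best controller of order $n$, with the exact constant as $n\to\infty$, for scalar unity-feedback loops with a rational plant and one delay $L$. If the plant is stable and has no imaginary zeros, the least integral square error after a unit setpoint change exceeds the unrestricted optimum by $(2\log\varphi-\varphi^{-2}+o(1))L/(\pi^2n)$, where $\varphi$ is the golden ratio. This is one case of a theorem for weighted quadratic criteria and possibly unstable plants. It holds under the usual conditions on the imaginary axis and one nondegeneracy condition, and gives the loss as an explicit multiple of $1/n$, of $(\log n)/n$, or of a higher odd power of $1/n$. The main tool is a determinant inequality, which also gives a lower bound on the setpoint error at every order, PID controllers included. First-order plants are treated as examples.
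\end{abstract}

\maketitle

\section{Introduction}
The integral square error (ISE) after a step in the setpoint or in the load is a classical criterion for tuning a loop with time delay. Zhuang and Atherton \cite{ZA} minimized it over PID controllers, replacing the delay by a Pad\'e approximant. Martelli removed this approximation by solving the closed-loop equation, of any order, with the method of steps \cite{M1}, and applied the solution to ISE tuning of PI controllers \cite{M2}. Recent work on optimal tuning, such as \cite{Gu} for the settling time, also fixes a controller with few parameters. When the controller is unrestricted, the optimum is given by Wiener--Hopf theory \cite{YBJ,MZ,CQT}. It leads to a predictor of Smith's type \cite{Sm}, which contains the delay and so has infinite order.

Less is known between these extremes. Bernstein and Hyland \cite{BH} gave necessary conditions for optimality at a fixed order. Glover, Lam and Partington \cite{GLP} found the best rates of rational approximation of delay systems; the frequency $\pi n/L$, which is central below, already appears in their asymptotics of Hankel singular values. Lower bounds for $H^2$ rational approximation are given in \cite{BCQ,BBC}, and stabilizing predictors of finite order in \cite{TGC}. These results do not give the best closed-loop cost. That cost is not convex in the controller, and the best controller need not be a best approximation of the predictor. For a setpoint change the ideal predictor even has infinitely many poles on the imaginary axis.

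This paper finds the asymptotic value of the least cost over all controllers of order $n$. To our knowledge it has not been determined before, even for a pure delay.

Time is measured in units of the delay, and we write $z=e^{-s}$. The plant is $zP(s)$, with $P\ne0$ real, rational and proper. The controller $C(s)$ is real and rational and acts on the control error. Put
\begin{equation}\label{eq:loop}
R=PC,\qquad S=\frac1{1+zR},\qquad F=\frac{R}{1+zR},
\end{equation}
so that $zF=1-S$ is the transfer function from setpoint to output. The criterion is
\begin{equation}\label{eq:J}
J(C)=\|W_1S\|^2+\|W_2F\|^2,\qquad \|f\|^2=\frac1{2\pi}\int_{-\infty}^{\infty}|f(i\omega)|^2d\omega .
\end{equation}
The choice $W_1=1/s$, $W_2=0$ gives the ISE after a unit setpoint change. We use the following terms, Hardy spaces being those of the right half-plane:
\begin{itemize}
\item[-] the degree of a reduced rational function is the larger of the degrees of its numerator and denominator, and the order of $C$ is its degree;
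\item[-] a rational function is stable if its finite poles lie in $\Re s<0$;
\item[-] $C$ is admissible if $R$ is proper, $P$ and $C$ have no pole-zero cancellation in $\Re s\ge0$, $S\in H^\infty$ and $J(C)<\infty$;
\item[-] $J_n$ is the infimum of $J(C)$ over admissible controllers of order at most $n$.
\end{itemize}
Ideal PID controllers are thus allowed whenever $R$ is proper. The standing assumptions are:
\begin{enumerate}
\item[(A1)] $W_1\neq0$ is real, rational and strictly proper, with poles in $\Re s\le0$. The weight $W_2$ is real, rational and stable, and may be zero or improper. The two weights have no common imaginary zero.
\item[(A2)] $P$ has no imaginary zero, and each imaginary pole of $P$ is a pole of $W_1$ of at least the same multiplicity.
\end{enumerate}
Here the origin counts as an imaginary point. Let $W$ be a real rational function with $|W|^2=|W_1|^2+|W_2|^2$ on the imaginary axis, with zeros in $\Re s<0$ and poles in $\Re s\le0$. The Wiener--Hopf argument, recalled in Appendix A, gives the unrestricted optimum $J_*$ and a stable real rational function $F_*$, with $WF_*$ strictly proper, such that
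\begin{equation}\label{eq:normal}
J(C)=J_*+\|W(F-F_*)\|^2
\end{equation}
for every admissible $C$.

For the setpoint ISE and a stable plant satisfying (A2), our result is
\begin{equation}\label{eq:golden}
J_n-J_*\sim\frac{2\log\varphi-\varphi^{-2}}{\pi^2\,n}=\frac{0.0588\ldots}{n},\qquad \varphi=\frac{1+\sqrt5}2 .
\end{equation}
The constant does not depend on the plant. In the original time unit the right-hand side is multiplied by $L$. The controllers that we construct to attain it do two things:
\begin{enumerate}
\item below the frequency $\pi n$ they compensate the delay, as a predictor would;
\item above that frequency they leave the delay uncompensated and hold the loop gain near $1/\varphi$, until a final roll-off.
\end{enumerate}
The next section proves that no controller can do asymptotically better, and gives the corresponding law for the general criterion \eqref{eq:J}.

\section{Main results}
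Let $\psi(x)=x-1-\log x$, which is convex and nonnegative. For $b>0$ define
\begin{equation}\label{eq:h}
h(b)=\min_{x>0}\,\{\psi(x)+\log(1+bx)\}=u-1-2\log u,\qquad u=\frac2{1+\sqrt{1+4b}} .
\end{equation}
The minimum is attained at the root $u\in(0,1)$ of $bu^2=1-u$. The function $h$ is continuous and increasing, $h(1)=2\log\varphi-\varphi^{-2}$, and $h(b)=\log b+O(1)$ as $b\to\infty$.

Let $\nu$ be the relative degree of $W$, so that $s^\nu W(s)$ has a finite nonzero limit at infinity, and put
\[
c=\lim_{s\to\infty}sW(s)F_*(s).
\]
If $c\neq0$, then $F_*(s)\sim\beta s^{\nu-1}$ at infinity for some real $\beta\ne0$.

\begin{theorem}\label{th:main}
Assume \textup{(A1)} and \textup{(A2)}, and let $n\to\infty$.
\begin{enumerate}
\item[(a)] If $\nu=1$ and $c\ne0$, then
\[ J_n-J_*\sim \frac{c^2\,h(\beta^2)}{\pi^2n}. \]
\item[(b)] If $\nu\ge2$ and $c\ne0$, then
\[ J_n-J_*\sim \frac{2(\nu-1)\,c^2\log n}{\pi^2n}. \]
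\item[(c)] If $\nu\le0$ and $F_*\ne0$, then
\[ J_n-J_*\sim\frac1\pi\int_{\pi n}^\infty|W(i\omega)|^2|F_*(i\omega)|^4\,d\omega . \]
\end{enumerate}
The same formulas hold if only strictly proper controllers are allowed.
\end{theorem}

The method also gives a bound that is not asymptotic.

\begin{theorem}\label{th:all}
Let $R$ be proper, real and rational, of degree $N$. Suppose that $S\in H^\infty$ and that $J=\|S/s\|^2$ is finite. Then, for all $0<\sigma\le\rho$,
\begin{equation}\label{eq:all}
J\ \ge\ 1+\frac{h\big((1-e^{-\sigma})^2\big)}{\pi(\sigma+\rho)}\,\arctan\frac{\rho}{\pi N}.
\end{equation}
In particular $J\ge1+1/(44N)$.
\end{theorem}

We first derive the inequality that expresses the finiteness of the order. The lower bounds follow, and then the construction of the controllers.

\subsection{An inequality for loops of finite order}
Let $R$ be proper of degree $N$, with $S\in H^\infty$. Then $F\in H^\infty$: the formula $F=(1-S)/z$ bounds it on vertical strips, and $F=RS$ bounds it for large $\Re s$.

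Fix $\sigma>0$ and a real $\theta$, and choose $\ell$ distinct \emph{nodes} $s_k=\sigma+i\omega_k$ with $\omega_k\in\theta+2\pi\mathbb Z$. Put
\[
a=e^{-\sigma-i\theta},\qquad \kappa=(1-e^{-\sigma})^2,\qquad U=\operatorname{span}\Big\{\frac1{s+\bar s_k}:1\le k\le\ell\Big\}\subset H^2 .
\]
The functions $1/(s+\bar s_k)$ are the reproducing kernels at the nodes, so $U^\perp$ consists of the functions in $H^2$ vanishing at all nodes. The classical Takenaka--Malmquist orthonormal basis of $U$ is
\[
f_k=\frac{\sqrt{2\sigma}}{s+\bar s_k}\prod_{j<k}\frac{s-s_j}{s+\bar s_j}.
\]
Hence every $f\in U$ satisfies
\begin{equation}\label{eq:K}
|f(i\omega)|^2\le K_U(\omega)\|f\|^2,\qquad K_U(\omega)=\sum_k|f_k(i\omega)|^2=\sum_k\frac{2\sigma}{\sigma^2+(\omega-\omega_k)^2}.
\end{equation}

If $M$ is rational, the condition $Mf\in U$ defines a subspace of $U$ of codimension at most $\deg M$. Indeed, $U$ consists of the polynomials of degree less than $\ell$ divided by $\prod(s+\bar s_k)$. It suffices to take as numerator the denominator of $M$ times a polynomial of degree less than $\ell-\deg M$.

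Let $R_a=R/(1+aR)$, which has degree $N$. From \eqref{eq:loop} we have $F=R_a-(z-a)FR_a$. So if $f$ and $w=R_af$ both belong to $U$, then
\begin{equation}\label{eq:step}
Ff=w-(z-a)Fw .
\end{equation}
The two terms on the right are orthogonal, because $z-a$ vanishes at every node. Moreover $|z-a|^2\ge\kappa$ on the imaginary axis.

Identity \eqref{eq:step} is a form of the method of steps. For large $\sigma$ the signals in $U$ are concentrated on the first delay interval. Under $N$ linear conditions on such a signal $f$, the rational part of the loop returns another such signal $w$, and the rest of the response to $f$ is the delayed response to $-w$.

For $G\in H^\infty$, $G\neq 0$, define on $\Re s>0$
\begin{equation}\label{eq:Phi}
\Phi(s)=\langle|G|^2\rangle_s-1-\log|G(s)|^2,
\end{equation}
where $\langle\cdot\rangle_s$ is the Poisson integral at $s$ of a function on the imaginary axis. The function $\Phi$ is superharmonic, and $\Phi\ge\psi(|G|^2)\ge0$.

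\begin{lemma}\label{le:det}
Let $F\neq0$ and $G=F/D$, where $D(s)=\gamma(s+1)^r$ with $\gamma\ne0$ and $r\ge0$ an integer. Suppose that $\|Dv\|^2\ge b\|v\|^2$ for all $v\in U$, with $b>0$. Then
\begin{equation}\label{eq:det}
\sum_{k=1}^{\ell}\Phi(s_k)\ \ge\ (\ell-N-r)\,h(\kappa b).
\end{equation}
\end{lemma}

\begin{proof}
We may assume that no $G(s_k)$ vanishes and that $\ell>N+r$. Let $Q$ be the positive definite operator on $U$ with $(Qf,f)=\|Gf\|^2$. Let $Af$ be the orthogonal projection of $Gf$ on $U$; this is the compression used in interpolation theory \cite{Sa}. The reproducing kernels are eigenvectors of $A^*$, with eigenvalues $\overline{G(s_k)}$. Using also the basis $f_k$, we get
\begin{equation}\label{eq:trdet}
\det A=\prod_kG(s_k),\qquad \tr Q=\sum_k\langle|G|^2\rangle_{s_k},\qquad Q\ge A^*A .
\end{equation}

Let $V$ be the space of $f\in U$ for which $w=R_af$ and $v=w/D$ both lie in $U$. Its dimension is at least $\ell-N-r$. Dividing \eqref{eq:step} by $D$ gives the orthogonal decomposition $Gf=v-(z-a)Gw$. Therefore
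\begin{equation}\label{eq:energy}
Af=v,\qquad (Qf,f)\ge\|v\|^2+\kappa\,(Qw,w)\qquad(f\in V).
\end{equation}

Let $\mathcal D:AV\to U$ be multiplication by $D$, let $V'$ be its range, and let $\Pi'$ be the orthogonal projection on $V'$. By hypothesis $\mathcal D^*\mathcal D\ge bI$. Hence $\dim V'=\dim V$ and $\mathcal D\mathcal D^*\ge b\Pi'$.

The operator $(A^{-1})^*QA^{-1}$ is at least $I$. By interlacing, its determinant is at least that of its compression to $AV$. By \eqref{eq:energy} this compression is at least $I+\kappa\mathcal D^*Q\mathcal D$. Thus
\[
\frac{\det Q}{|\det A|^2}\ge\det(I+\kappa\mathcal D^*Q\mathcal D)
=\det(I+\kappa Q^{1/2}\mathcal D\mathcal D^*Q^{1/2})\ge\prod_j(1+\kappa b\,q_j),
\]
where $q_j$ are the eigenvalues of the compression of $Q$ to $V'$.

Complete an orthonormal eigenbasis of that compression to an orthonormal basis of $U$. Since $\psi$ is convex and nonnegative, Jensen's inequality gives $\tr\psi(Q)\ge\sum_j\psi(q_j)$. By \eqref{eq:trdet},
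\[
\sum_k\Phi(s_k)=\tr\psi(Q)+\log\frac{\det Q}{|\det A|^2}\ge\sum_j\{\psi(q_j)+\log(1+\kappa bq_j)\}.
\]
Each of the $\dim V$ terms is at least $h(\kappa b)$.
\end{proof}

Suppose now that the hypothesis of the lemma holds, with the same $b$, for every $\theta$ and every set of nodes with $|\omega_k|\ge m$. Take all nodes with $m\le|\omega_k|\le\Omega$ and integrate \eqref{eq:det} over $0\le\theta<2\pi$. Since $\Phi\ge0$, we obtain
\[
\int_{-\Omega}^{\Omega}\Phi(\sigma+i\omega)\,d\omega\ge2h(\kappa b)\max\{0,\ \Omega-m-\pi(N+r)\}\qquad(\Omega>0).
\]
The Poisson kernel is a positive superposition of indicators of intervals $[-\Omega,\Omega]$. So for every $\rho>0$
\begin{equation}\label{eq:line}
\Phi(\sigma+\rho)\ \ge\ \frac1\pi\int\frac{\rho\,\Phi(\sigma+i\omega)}{\rho^2+\omega^2}\,d\omega\ \ge\ \frac2\pi\,h(\kappa b)\arctan\frac{\rho}{m+\pi(N+r)} .
\end{equation}
The first inequality holds because $\Phi$ is nonnegative and superharmonic.

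\subsection{Proof of Theorem \ref{th:all}}
The function $F$ is meromorphic in the plane and bounded in $\Re s>0$, hence analytic at $0$. Finiteness of $J$ gives $F(0)=1$, and so $N\ge1$. The error equals $1$ during the first delay interval, so $J-1=\|(F-1)/s\|^2$.

Take $G=F$, so that \eqref{eq:line} holds with $b=1$ and $r=m=0$. For small $\lambda>0$,
\[
\Phi(\lambda)=\langle|F-1|^2\rangle_\lambda+2\Re\{F(\lambda)-1-\log F(\lambda)\}
=2\lambda\Big\|\frac{F-1}{s+\lambda}\Big\|^2+O(\lambda^2).
\]
Let $\zeta_j$ be the zeros of $F$ in $\Re s>0$. They are zeros of $R$, hence finite in number. Dividing $F$ by their Blaschke product, we can write
\[
\Phi(s)=\Phi_0(s)+\sum_j\log\Big|\frac{s+\bar\zeta_j}{s-\zeta_j}\Big|^2
\]
with $\Phi_0$ harmonic and nonnegative. By the Poisson representation, $\Phi_0(\lambda)/\lambda$ is nonincreasing. Taking the limit of $\Phi(\lambda)/(2\lambda)$ at $0$, we conclude that
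\begin{equation}\label{eq:bode}
J-1\ge\frac{\Phi_0(\lambda)}{2\lambda}+2\sum_j\Re\frac1{\zeta_j}\qquad\text{for all }\lambda>0 .
\end{equation}

Put $\lambda=\sigma+\rho$ and consider the middle term of \eqref{eq:line}. The function $\Phi_0$ contributes at most $\Phi_0(\lambda)$. A zero $\zeta=\xi+i\eta$ contributes
\[
\log\frac{(\lambda+\xi)^2+\eta^2}{(\rho+|\xi-\sigma|)^2+\eta^2}\le\frac{4\lambda\xi}{\xi^2+\eta^2}=4\lambda\Re\frac1\zeta .
\]
Here we used $\log x\le x-1$ and $\rho+|\xi-\sigma|\ge\max(\xi,|\lambda-\xi|)$, which holds because $\rho\ge\sigma$. By \eqref{eq:bode} the middle term of \eqref{eq:line} is at most $2\lambda(J-1)$. This proves \eqref{eq:all}.

Finally take $\sigma=2$ and $\rho=\pi$. Then $h(\kappa)>0.47$ and $\arctan(1/N)\ge\pi/(4N)$, while $0.47/(4(2+\pi))>1/44$. \qed

\subsection{Lower bounds in Theorem \ref{th:main}}
For each large $n$ take an admissible controller of order at most $n$. Then $N\le n+\deg P$. Put
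\[
E=W(F-F_*),\qquad \Delta=\|E\|^2=J(C)-J_* .
\]
We may assume $\Delta=O(n^{-1}\log n)$, since larger values satisfy the claimed bounds.

Keep $\sigma$ fixed, put $m=n/\log n$ and $m'=n/\log^2n$, and use only nodes with $|\omega_k|\ge m$. By \eqref{eq:K}, uniformly in the choice of such nodes,
\begin{equation}\label{eq:low}
\sup_{|\omega|\le m'}K_U(\omega)=O(1/m),\qquad \int_{-m'}^{m'}|f(i\omega)|^2d\omega=o(1)\,\|f\|^2\quad(f\in U).
\end{equation}

\medskip\noindent\emph{Cases \textup{(a)} and \textup{(b)}.}
Put $r=\nu-1$, $\lambda=n^{2/3}$ and $G_0=F/(\beta(s+1)^r)$. Then
\[
G_0-1=\frac{E}{\beta(s+1)^rW}+\Big(\frac{F_*}{\beta(s+1)^r}-1\Big).
\]
The last bracket is a fixed function in $H^2$. The function $\beta(s+1)^rW$ has no imaginary zero and is asymptotic to $c/s$. Hence $|\beta(s+1)^rW\cdot(s+\lambda)|\ge|c|-o(1)$ uniformly on the axis, and
\begin{equation}\label{eq:var}
\Big(\frac{\langle|G_0-1|^2\rangle_\lambda}{2\lambda}\Big)^{1/2}=\Big\|\frac{G_0-1}{s+\lambda}\Big\|\le(1+o(1))\frac{\sqrt\Delta}{|c|}+O(n^{-2/3}).
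\end{equation}
In particular $\langle|G_0-1|^2\rangle_\lambda\to0$, and so $G_0(\lambda)\to1$.

Take $G=G_0/G_0(\lambda)$, which corresponds to $\gamma=\beta G_0(\lambda)$ in Lemma \ref{le:det}. Since $G(\lambda)=1$,
\[
\Phi(\lambda)=\frac{\langle|G_0|^2\rangle_\lambda-|G_0(\lambda)|^2}{|G_0(\lambda)|^2}\le(1+o(1))\langle|G_0-1|^2\rangle_\lambda .
\]
In case (a) the hypothesis of the lemma holds with $b=|\gamma|^2\to\beta^2$. In case (b), by \eqref{eq:low}, it holds for large $n$ with $b=|\gamma|^2(m')^{2r}/2$. Now \eqref{eq:line}, with $\rho=\lambda-\sigma$, gives
\[
\frac{\Phi(\lambda)}{2\lambda}\ge(1-o(1))\frac{h(\kappa b)}{\pi^2n}.
\]
Since $n^{-2/3}=o(n^{-1/2})$, comparison with \eqref{eq:var} yields
\[
\Delta\ge(1-o(1))\frac{c^2h(\kappa b)}{\pi^2n}.
\]
In case (a) take the lower limit of $n\Delta$ and then let $\sigma\to\infty$, so that $\kappa\to1$. In case (b) use $h(\kappa b)\sim2r\log n$.

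\medskip\noindent\emph{Case \textup{(c)}.}
Now $1/W$ is bounded on the axis and $F_*$ is strictly proper. Fix $\Lambda>\pi$ and take all nodes with $\omega_k\in2\pi\mathbb Z$ and $m\le|\omega_k|\le\Lambda n$. The sum in \eqref{eq:K}, extended to all of $2\pi\mathbb Z$, equals $\sinh\sigma/(\cosh\sigma-\cos\omega)$. Hence
\begin{equation}\label{eq:Kbounds}
K_U\le\coth\frac\sigma2,\qquad \liminf_{n\to\infty}K_U(nx)\ge\tanh\frac\sigma2\quad(0<|x|<\Lambda).
\end{equation}
From $F=F_*+E/W$, \eqref{eq:K}, \eqref{eq:low} and $\Delta\to0$ we obtain
\begin{equation}\label{eq:small}
\|Fy\|=o(1)\|y\|\quad\text{uniformly for }y\in U,\qquad \sup_\omega|F_*(i\omega)|^2K_U(\omega)=o(1).
\end{equation}

Let $V$ be the space of $f\in U$ for which $Wf$, $F_*Wf$ and $w=R_aWf$ all lie in $U$. Its codimension is at most $n+O(1)$. For $f\in V$ put $y=w-F_*Wf\in U$, and let $M=WF_*^2$. Identity \eqref{eq:step}, applied to $Wf$, and the definition of $y$ give
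\[
Ef=y-(z-a)Fw,\qquad Fw=Mf+Fy+F_*Ef .
\]
The first decomposition is orthogonal, so $\|y\|\le\|Ef\|$ and $\|Fw\|\le\kappa^{-1/2}\|Ef\|$. The second and \eqref{eq:small} then give
\[
\|Mf\|\le(\kappa^{-1/2}+o(1))\|Ef\|+\|F_*Ef\| .
\]

Let $K_V(\omega)$ be the sum of $|f(i\omega)|^2$ over an orthonormal basis of $V$. Then $0\le K_V\le K_U$ and $\int(K_U-K_V)\le2\pi(n+O(1))$. Summing over this basis with Minkowski's inequality, and using \eqref{eq:Kbounds} and \eqref{eq:small}, we get
\[
\frac1{2\pi}\int|M|^2K_V\,d\omega\le\Big(\kappa^{-1}\coth\frac\sigma2+o(1)\Big)\Delta .
\]

Write $|M(i\omega)|^2\sim M_0|\omega|^{-2q}$, where $M_0>0$ and $q\ge2$, and put $t_n=M_0(\pi n)^{-2q}$. Then
\[
\int|M|^2K_V\,d\omega\ge\int\min(|M|^2,t_n)K_U\,d\omega-2\pi(n+O(1))t_n .
\]
Substitute $\omega=nx$ and apply Fatou's lemma and \eqref{eq:Kbounds}. This gives
\[
\frac{\coth(\sigma/2)}{\kappa}\liminf n^{2q-1}\Delta\ge\frac{M_0}{\pi}\Big\{\tanh\frac\sigma2\,\Big(\pi^{1-2q}+\int_\pi^\Lambda\frac{dx}{x^{2q}}\Big)-\pi^{1-2q}\Big\}.
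\]
Letting $\sigma$ and $\Lambda$ tend to infinity proves the lower bound in (c).

\subsection{Upper bounds in Theorem \ref{th:main}}
Let $Z$ be the list, with multiplicities, of the poles of $P$ in $\Re s>0$ and the imaginary poles of $W_1$. By Appendix A, $1-zF_*$ vanishes on $Z$, and $F_*$ vanishes at the zeros of $P$ in $\Re s>0$.

Fix an integer $d\geq2$ so large that $s^{2-d}F_*/P$ is proper, and put
\[
\Xi(s)=1-\Big(1-\prod_{p\in Z}\frac{s-p}{s+1}\Big)^d .
\]
This function is stable, vanishes on $Z$, and equals $1+O(s^{-d})$ at infinity.

Fix $0<\Omega_0<\pi$ and an even smooth function $\chi$ with $0\le\chi\le1$, equal to $1$ on $[-\Omega_0,\Omega_0]$ and compactly supported in $(-\pi,\pi)$. Fix also a large integer $\mu$. Appendix B gives stable, strictly proper, real rational functions $B_n$, with $\limsup(\deg B_n)/n<1$, such that $z-B_n$ vanishes on $Z$ and, for $s=i\omega$,
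\begin{equation}\label{eq:B}
\begin{aligned}
z-B_n&=z\,(1-\chi(\omega/n))+o(1)&&\text{uniformly in }\omega,\\
(1+|W|)\,|z-B_n|&=O(n^{-\mu})&&\text{for }|\omega|\le\Omega_0n .
\end{aligned}
\end{equation}
We call $|\omega|\le\Omega_0n$ the \emph{band}.

In each case we shall choose a stable real rational filter $\Gamma_n$ of degree $O(\log n)$, with $\Gamma_n(0)=1$ and $\Gamma_n=O(s^{-d})$ at infinity. On the axis it will satisfy $|\Gamma_n|\le1$ and $\epsilon_n:=\sup|\Gamma_n'|\to0$. The controller is
\begin{equation}\label{eq:C}
C=\frac{X}{P\,(1-XB_n)},\qquad X=F_*\{1+(\Gamma_n-1)\Xi\}.
\end{equation}
It is strictly proper, and its order is at most $\deg B_n+O(\log n)$, which is less than $n$ for large $n$. We have $X-F_*\Gamma_n=F_*(1-\Xi)(1-\Gamma_n)$ and $|\Gamma_n(i\omega)-1|\le\epsilon_n|\omega|$. So on the axis
\begin{equation}\label{eq:X}
X=F_*\Gamma_n+O\big(\epsilon_n\min(1,|F_*|)\big).
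\end{equation}

The closed loop is given by
\[
S=\frac{1-XB_n}{1+X(z-B_n)},\qquad F=\frac{X}{1+X(z-B_n)} .
\]
In the band $X$ is bounded by a power of $n$ that does not depend on $\mu$, so $X(z-B_n)=o(1)$ there if $\mu$ is large. Outside the band we shall have $|X|\le\text{const}<1$. By \eqref{eq:B} and the maximum principle, the common denominator is then invertible in $H^\infty$. Moreover $X/P$ is stable and proper, and
\[
1-XB_n=(1-zF_*)-zF_*(\Gamma_n-1)\Xi+X(z-B_n)
\]
vanishes on $Z$. Thus $S$, $CS$ and $PS$ belong to $H^\infty$, which excludes cancellations in $\Re s\ge0$. The cost is finite, because $S$ vanishes on $Z$ and $WX$ is strictly proper. So $C$ is admissible.

On the axis $WF_*\Xi-c/s=O(|\omega|^{-1}(1+|\omega|)^{-1})$. Therefore
\begin{equation}\label{eq:err}
W(F-F_*)=c\,\frac{\Gamma_n-1}{s}-\frac{WX^2(z-B_n)}{1+X(z-B_n)}+O(\epsilon_n),
\end{equation}
with the remainder measured in the norm $\|\cdot\|$. By \eqref{eq:B}, the part of the second term that lies in the band is smaller than any prescribed power of $1/n$ if $\mu$ is large. It remains to choose $\Gamma_n$.

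\medskip\noindent\emph{Case \textup{(a)}.}
Let $u$ be given by \eqref{eq:h} with $b=\beta^2$. Let $\Gamma$ be the filter of Appendix C with this $u$ and a fixed index $k$, write $g(x)=|\Gamma(ix)|^2$, and put $\Gamma_n(s)=\Gamma(s/n)$. Then $\epsilon_n=O(1/n)$. Outside the band $X=\beta\Gamma_n+o(1)$ and $\beta^2|\Gamma_n|^2\le\beta^2u^2=1-u<1$, as required.

Since $W\sim c/(\beta s)$, equations \eqref{eq:B} and \eqref{eq:err} give, with $\omega=nx$,
\[
n\,(J(C)-J_*)=\frac{c^2}{2\pi}\int\Big|\frac{\Gamma(ix)}{1+e^{-inx}\beta\,\Gamma(ix)(1-\chi(x))}-1\Big|^2\frac{dx}{x^2}+o(1).
\]
Expand the fraction in powers of $e^{-inx}$. After subtraction of $1$, the series converges absolutely in $L^2(dx/x^2)$. The cross terms tend to zero by the Riemann--Lebesgue lemma. With $y=\beta^2g(1-\chi)^2$, identity \eqref{eq:sum} shows that the limit is
\[
\frac{c^2}{2\pi}\int\Big\{\psi(g)+\frac{gy}{1-y}\Big\}\frac{dx}{x^2}.
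\]
The second term in braces vanishes for $|x|\le\Omega_0$ and is at most $u-u^2$ elsewhere. Letting $k\to\infty$ and using \eqref{eq:lim}, we obtain
\[
\limsup n(J_n-J_*)\le\frac{c^2}{\pi\Omega_0}\{\psi(u^2)+u-u^2\}=\frac{c^2h(\beta^2)}{\pi\Omega_0}.
\]

\medskip\noindent\emph{Case \textup{(b)}.}
Put $r=\nu-1$ and fix $\delta>0$. Take the filter of Appendix C with $u=1/e$, and put $\Gamma_n(s)=\Gamma(s/n)^j$, where $j=\lceil(r+\delta)\log n\rceil$. Then $\epsilon_n=O(n^{-1}\log n)$.

The function $x^r\Gamma(ix)$ is bounded, so outside the band $F_*\Gamma_n=O(n^re^{-j})=o(1)$. Hence $X=o(1)$ there, and the second term of \eqref{eq:err} has squared norm $o(1/n)$. For the first term, \eqref{eq:sum} and $\psi(g^j)\le-j\log g$ give
\[
\Big\|\frac{\Gamma_n-1}s\Big\|^2\le\frac{j}{2\pi n}\int\frac{-\log g}{x^2}\,dx .
\]
By \eqref{eq:lim} the integral tends to $4/\Omega_0$ as $k\to\infty$. Letting also $\delta\to0$, we get
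\[
\limsup\frac{n}{\log n}(J_n-J_*)\le\frac{2rc^2}{\pi\Omega_0}.
\]

\medskip\noindent\emph{Case \textup{(c)}.}
Take $\Gamma_n(s)=(1+s/n^\mu)^{-d}$. The first and last terms of \eqref{eq:err} have squared norm $O(n^{-\mu})$. By \eqref{eq:X}, outside the band $|X|\le(1+o(1))|F_*|=o(1)$. So for $\mu$ large
\[
J_n-J_*\le\frac{1+o(1)}\pi\int_{\Omega_0n}^\infty|W|^2|F_*|^4d\omega .
\]

In all three cases let $\Omega_0\to\pi$. The upper bounds then agree with the lower bounds, and Theorem \ref{th:main} is proved. \qed

\section{Examples}
The first two examples concern the setpoint ISE. There $W=W_1=1/s$, $W_2=0$, $\nu=1$, $c=\beta=F_*(\infty)$, and $J=1+\|(F-1)/s\|^2$. The last two concern the first-order plant $P=1/(1+t_ps)$, $t_p>0$, of \cite{M1}. In each example the values of $F_*$ and $J_*$ follow from the classical theory \cite{MZ,CQT}.

\subsection{Example no.1}
Let $P$ have no imaginary zeros and be stable, except possibly for a simple pole at the origin. Let $\zeta_j$ be its zeros in $\Re s>0$, and let $\Theta$ be their Blaschke product, with $\Theta(0)=1$. For an admissible controller $(F-\Theta)/s$ lies in $\Theta H^2$, and $(\Theta-1)/s$ is orthogonal to this space. Hence
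\[
F_*=\Theta,\qquad J_*=1+2\sum_j\Re\frac1{\zeta_j},\qquad\beta=\pm1 .
\]
Theorem \ref{th:main}(a) gives \eqref{eq:golden}, with $u=1/\varphi$.

The controllers \eqref{eq:C} have a bounded sensitivity peak in this example. In the band $|S|\le2+o(1)$, and outside it
\[
|S|\le\frac{1+u\chi}{1-u+u\chi}+o(1)\le\frac1{1-u}+o(1)=\varphi^2+o(1).
\]
Thus \eqref{eq:golden} remains true under a constraint $\sup|S|\le M_s$, for any $M_s>\varphi^2=2.618\ldots$

\subsection{Example no.2}
Let $P=1/(s-p)$ with $p>0$. The function $(F-1)/s\in H^2$ must take the value $(e^p-1)/p$ at $p$. Its least norm is attained by $2(e^p-1)/(s+p)$. Hence $\beta=2e^p-1$ and
\[
J_n=1+\frac{2(e^p-1)^2}{p}+\frac{(2e^p-1)^2\,h\big((2e^p-1)^2\big)+o(1)}{\pi^2n}.
\]

\subsection{Example no.3}
For a unit load step at the input of the first-order plant, $W=W_1=P/s$, $W_2=0$ and $\nu=2$. The inverse transform of $WS$ equals $w(t)=1-e^{-t/t_p}$ for $t<1$, and the optimum cancels it afterwards. So $WF_*$ is the transform of $w(t+1)$, and $c=w(1)$. Theorem \ref{th:main}(b) gives
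\[
J_n=\int_0^1(1-e^{-t/t_p})^2dt+\big(2(1-e^{-1/t_p})^2+o(1)\big)\frac{\log n}{\pi^2n}.
\]
Finite order therefore costs more in load rejection than in setpoint tracking, by a factor of order $\log n$.

\subsection{Example no.4}
Add to the setpoint ISE of the first-order plant $\eta^2$ times the integral of the squared derivative of the controller output, with $\eta>0$. Then $W_1=1/s$, $W_2=\eta(1+t_ps)$ and $\nu=-1$. Here $W=H_0(s)/s$, where $H_0$ is a Hurwitz quadratic with $H_0(0)=1$ and leading coefficient $\eta t_p$.

With $F_1=1/H_0$, the function $\Psi$ of Appendix A is $(e^s/H_0(-s)-1)/s$. It has no pole in $\Re s<0$, so $F_*=1/H_0$. Theorem \ref{th:main}(c) gives
\[
J_n-J_*\sim\frac1{5\pi^6\eta^2t_p^2\,n^5}.
\]

\section{Conclusion}
For scalar loops with one delay, under the assumptions of Theorem \ref{th:main}, the gap between the best controller of order $n$ and the unrestricted optimum is now known to leading order, constant included. In all three regimes it is asymptotically optimal to compensate the delay up to the frequency $\pi n/L$. The regimes differ in how far the loop gain must be reduced beyond that frequency.

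The theorem does not cover the degenerate case $\nu\ge1$, $c=0$, and it does not identify the optimal controller at a given low order. For the setpoint error, Theorem \ref{th:all} gives a lower bound at every order.

\appendix
\section{The unrestricted optimum}
This is the standard Wiener--Hopf argument \cite{YBJ,MZ}. For an admissible controller, $F$ vanishes at the zeros of $P$ in $\Re s>0$. Also $S=1-zF$ vanishes at the poles of $P$ in $\Re s>0$ and at the imaginary poles of $W_1$. Multiplicities are counted throughout.

By Hermite interpolation, choose a stable real rational function $F_1$ satisfying the same conditions, with $F_1$ and $WF_1$ strictly proper. Let $\Theta$ be the real Blaschke product formed with the zeros and poles of $P$ in $\Re s>0$. For an admissible controller, $H=W(F-F_1)/\Theta$ is analytic and of polynomial growth in $\Re s\ge0$, and square integrable on the axis. So $H\in H^2$.

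Substituting $F=F_1+\Theta H/W$ in \eqref{eq:J} gives $J=\text{const}+\|H\|^2-2\Re(\Psi,H)$, where
\[
\Psi(s)=\frac{\Theta(-s)}{W(-s)}\Big\{W_1(s)W_1(-s)\big(e^s-F_1(s)\big)-W_2(s)W_2(-s)F_1(s)\Big\}.
\]
On the axis $|\Psi|\le|W_1(e^s-F_1)|+|W_2F_1|$, so $\Psi$ has no imaginary poles. It is $O(1/s)$ at infinity in $\Re s\le0$. Let $H_*$ be the sum of its principal parts in $\Re s<0$. Then $H_*\in H^2$ is real and rational, and $\Psi-H_*$ is orthogonal to $H^2$. Hence
\[
J=J_*+\|H-H_*\|^2,
\]
where $J_*$ is the minimum over all $H\in H^2$. This is \eqref{eq:normal}, with $F_*=F_1+\Theta H_*/W$. The function $F_*$ is stable, possibly improper, and satisfies the same interpolation conditions as $F_1$. The product $WF_*$ is strictly proper.

\section{Rational approximation of the delay in the band}
Choose $\Omega_1<\pi$ with $\chi=0$ outside $[-\Omega_1,\Omega_1]$, and $\tau>1$ with $\tau\Omega_1<\pi$. Put $\alpha=2\mu\log n$, $\omega_l=2\pi l/\tau$ and
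\begin{equation}\label{eq:B0}
B_n^0(s)=\frac{e^\alpha}{\tau}\sum_{l\in\mathbb Z}\frac{\chi(\omega_l/n)\,e^{-i\omega_l}}{s+\alpha-i\omega_l}.
\end{equation}
This function is real, stable and strictly proper, of degree at most $\tau\Omega_1n/\pi+1$.

Let $k_n(t)=n\,k_1(nt)$ be the inverse Fourier transform of $\chi(\omega/n)$; the function $k_1$ is a Schwartz function. Fix a strip $|\xi|\le\xi_0$ containing $Z$ in its interior, and let $s=\xi+i\omega$ lie in it. For large $n$, Poisson summation gives
\[
e^sB_n^0(s)=\int_{-1}^\infty e^{-(\alpha+s)t}\sum_{j\in\mathbb Z}k_n(t-j\tau)\,dt .
\]
Each of the following changes produces an error $O(n^{-\mu})$, uniformly in the strip.
\begin{enumerate}
\item Discard $t>1/2$. The sum has bounded $L^1$ norm on each period, and $e^{-\alpha/2}=n^{-\mu}$.
\item On $[-1,1/2]$, discard the terms $j\ne0$ and the range $|t|>n^{-1/2}$. The exponential is $O(n^{2\mu})$, the only point of $\tau\mathbb Z$ in this closed interval is $0$, and $k_1$ decreases faster than any power.
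\item Replace $e^{-(\alpha+\xi)t}$ by its Taylor polynomial of degree $2\mu$, and then extend the integral to the whole line.
\end{enumerate}
The result is
\[
e^sB_n^0(s)=\sum_{l=0}^{2\mu}\frac1{l!}\Big(\frac{-i(\alpha+\xi)}{n}\Big)^l\chi^{(l)}(\omega/n)+O(n^{-\mu}).
\]
This equals $\chi(\omega/n)+o(1)$ everywhere in the strip, and $1+O(n^{-\mu})$ for $|\omega|\le\Omega_0n$.

By Cauchy's estimates, each derivative of $z-B_n^0$ is $O(n^{-\mu})$ at the points of $Z$. Let $|Z|$ be the length of the list $Z$. Add to $B_n^0$ the function $p_n(s)/(s+1)^{|Z|}$, $\deg p_n<|Z|$, that interpolates $z-B_n^0$ on $Z$. Its coefficients are real and $O(n^{-\mu})$. Call the sum $B_n$.

Then $z-B_n$ vanishes on $Z$. By the maximum principle, $W(z-B_n)=O(n^{-\mu})$ near the imaginary poles of $W$. Elsewhere in the band $W$ is bounded by a fixed power of $n$, which is absorbed by starting with a larger $\mu$. This proves \eqref{eq:B}.

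\section{The shaping filter}
Given $0<u<1$, $\Omega_0>0$ and integers $d,k\ge2$, define $g$ by
\[
\frac1{g(x)}=\Big(1+(u^{-2}-1)\frac{(k+1)x^{2k}}{kx^{2k}+\Omega_0^{2k}}\Big)\Big(1+\Big(\frac xk\Big)^{2d}\Big).
\]
Then $g$ is even, positive and rational, with $g(0)=1$, $g\le1$, and $g\le u^2$ for $|x|\ge\Omega_0$. Spectral factorization gives a real rational $\Gamma$ with $|\Gamma(ix)|^2=g(x)$, with all poles and zeros in $\Re s<0$, and with $\Gamma(0)=1$ and $\Gamma=O(s^{-d})$.

Let $g_\infty$ equal $1$ for $|x|<\Omega_0$ and $u^2$ elsewhere. We claim that $\log g\to\log g_\infty$ in $L^1(dx/x^2)$ as $k\to\infty$. The second factor of $1/g$ contributes $O(1/k)$. The fraction in the first factor is at most $\min\{2,(k+1)(x/\Omega_0)^{2k}\}$ and tends almost everywhere to the indicator of $|x|>\Omega_0$, so dominated convergence applies. Since $|\psi(x)-\psi(y)|\le|\log x-\log y|$ on $(0,1]$, it follows that
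\begin{equation}\label{eq:lim}
\int\frac{-\log g}{x^2}\,dx\to\frac{-4\log u}{\Omega_0},\qquad\int\frac{\psi(g)}{x^2}\,dx\to\frac{2\psi(u^2)}{\Omega_0}.
\end{equation}

Finally, for every integer $j\ge1$,
\begin{equation}\label{eq:sum}
\int|\Gamma(ix)^j-1|^2\frac{dx}{x^2}=\int\psi\big(g(x)^j\big)\frac{dx}{x^2}.
\end{equation}
Indeed, $|\Gamma^j-1|^2-\psi(g^j)=2\Re(1-\Gamma^j+j\log\Gamma)$ on the axis, where $\log\Gamma(0)=0$. The function $(1-\Gamma^j+j\log\Gamma)/s^2$ is analytic in $\Re s\ge0$ and is $O(|s|^{-2}\log|s|)$ at infinity, so its integral along the axis vanishes. Like \eqref{eq:bode}, this identity is a form of the Bode integral for the complementary sensitivity \cite{Mi}.

\end{document}
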